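# The Price of Derandomization in Stochastic Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji and Yuan derandomized the online-to-non-convex conversion (O2NC) for $\rho$-weakly convex risks. Their method finds a Goldstein $(\delta,\epsilon)$-stationary point with $\mathcal O(\delta^{-1}\epsilon^{-3}+\rho^3\delta^2)$ stochastic gradients. We show that the polynomial dependence on $\rho$ disappears if the algorithm also reads the sampled loss values. Under the same assumptions on the loss, our deterministic algorithm uses the optimal $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients for **every** $\rho$. It uses $\mathcal O(\delta^{-1}\epsilon^{-4}L^2)$ noisy loss values, where $L=\lceil\log_{1/\epsilon}(2+\rho\delta\epsilon)\rceil$ is bounded whenever $\rho\delta$ is polynomial in $1/\epsilon$.

We also prove three lower bounds for deterministic algorithms when $\rho$ is large. Without loss values, $\Omega(\rho\epsilon^{-2})$ calls are necessary. With exact values, $\Omega(\delta^{-1}\epsilon^{-3}\log(\rho\delta\epsilon))$ calls are necessary. With noisy values, linear-span algorithms need $\Omega(\delta^{-1}\epsilon^{-4})$ calls if the oracle may choose its subgradients adaptively. The first two bounds are tight, and the third is tight for bounded $L$. In this model, noise costs deterministic methods a factor $1/\epsilon$, up to a logarithm, that randomized methods do not pay.

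## 1 Introduction

Many learning objectives are neither smooth nor convex and can be accessed only through samples. We study the problem

$$\min_{w\in\mathbb R^d}R(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\tag{1}$$

where each $\ell(\cdot;z)$ is Lipschitz. Following Zhang et al. (2020), we seek a Goldstein $(\delta,\epsilon)$-stationary point.

The O2NC method of Cutkosky et al. (2023) finds one with the optimal $\mathcal O(\delta^{-1}\epsilon^{-3})$ stochastic gradients. An online learner proposes each step, and the gradient is sampled at a random point of that step. For general Lipschitz functions, randomization is necessary for a dimension-free rate (Jordan et al., 2023).

Ji and Yuan (2026) showed that the endpoint of the step can replace the random point when $R$ is $\rho$-weakly convex. Their method, D-O2NC, has complexity $\mathcal O(\delta^{-1}\epsilon^{-3}+\rho^3\delta^2+\delta^{-1})$. This is optimal up to $\rho\approx\delta^{-1}\epsilon^{-1}$ and grows cubically beyond that point. Large values of $\rho$ arise, for example, when a concave kink is smoothed over a very short distance. We therefore ask:

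> *How much does derandomization cost when the weak convexity parameter is large?*

### 1.1 Overview of our results

Let $G$ be the Lipschitz constant, and let $\Gamma$ bound the initial gap. Put

$$S=\frac G\epsilon,\qquad N_\star=\frac{\Gamma G^2}{\delta\epsilon^3},\qquad \kappa=\frac{\rho\delta\epsilon}{G^2}.$$

Here $N_\star$ is the optimal randomized complexity. For constant $G$ and $\Gamma$, the bound of Ji and Yuan reads $\mathcal O(N_\star(1+\kappa^3))$.

**O2NC with a deterministic search (Section 3.2).** We replace random interpolation by a search along the step that uses noisy loss values. The method makes $\mathcal O(N_\star)$ gradient calls for every $\rho$, and

$$\mathcal O\big(N_\star S\lceil\log_S(2+\kappa)\rceil^2\big)$$

oracle calls in total. The noise distribution is arbitrary, and no sample is used twice.

Switching the search off gives $\mathcal O(N_\star(1+\kappa))$ calls, which is preferable for small $\kappa$. For example, let $\delta=\epsilon$ and $\rho=\epsilon^{-a}$ with a fixed $a\ge2$. The total cost falls from $\epsilon^{-(3a-2)}$ to $\epsilon^{-\min\{a+2,\,5\}}$.

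**Matching lower bounds (Section 3.3).** Deterministic gradient-only methods need $\Omega(N_\star\kappa)$ calls, so our use of loss values is necessary. For $\kappa\ge S^{50}$ we prove two further bounds. Every deterministic method needs $\Omega(N_\star\log\kappa)$ calls, even without noise. Every deterministic linear-span method needs $\Omega(N_\star S)$ calls to a noisy oracle that chooses subgradients adaptively.

### 1.2 Related work

**Deterministic non-smooth optimization.** Jordan et al. (2023) and Tian and So (2024) ruled out dimension-free deterministic rates for Lipschitz functions. Kornowski (2026b) and Ding and Yuan (2026) strengthened this to exponential lower bounds.

With exact values, Davis et al. (2022) used bisection along a step for weakly convex functions. Jordan et al. (2023) used it to obtain a deterministic rate with a logarithmic factor in the smoothness constant. Kong and Lewis (2025) analyzed bisection for more general objectives. These analyses require exact function comparisons. Our second lower bound shows that the logarithmic factor of Jordan et al. cannot be removed.

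**Weakly convex optimization and lower bounds.** Davis and Drusvyatskiy (2019) obtained the rate $\mathcal O(\rho\epsilon^{-4})$ for stationarity of the Moreau envelope, and Li and Pan (2026) proved a matching lower bound. Kornowski (2026a) proved that zero-respecting algorithms need $\Omega(N_\star)$ calls for Goldstein stationarity, even with an exact oracle.

Like Kornowski's construction, ours has about $\Gamma/(\delta\epsilon)$ blocks of about $S^2$ coordinates. It also uses the chain of Carmon et al. (2020), a cutoff and rare-event noise in the style of Arjevani et al. (2023), and misleading local slopes as in Jordan et al. (2023). The new part is a mechanism that delays a deterministic algorithm at every coordinate, although the noise supplies it with random bits.

## 2 Preliminaries

### 2.1 Notation and assumptions

**Notation.** We write $\partial R$ for the Clarke subdifferential, $\mathrm{clip}_D$ for projection onto the Euclidean ball of radius $D$ about the origin, and $[n]=\{1,\dots,n\}$. Let

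$$\partial_\delta R(w)=\mathrm{conv}\bigcup_{\|v-w\|\le\delta}\partial R(v).$$

A point $w$ is *$(\delta,\epsilon)$-stationary* if $\mathrm{dist}(0,\partial_\delta R(w))\le\epsilon$. The function $R$ is *$\rho$-weakly convex* if $R+\frac\rho2\|\cdot\|^2$ is convex. In that case,

$$R(p)\ge R(v)+\langle g,p-v\rangle-\tfrac\rho2\|p-v\|^2\qquad\text{for all }g\in\partial R(v).\tag{2}$$

**Assumption 1.** Every $\ell(\cdot;z)$ is $G$-Lipschitz. The risk $R$ is finite and $\rho$-weakly convex, and $R(w_0)-\inf R\le\Gamma$.

**Assumption 2 (Oracle).** A call at $w$ draws a fresh $Z\sim\mathcal D$. It returns $\ell(w;Z)$ and some $\hat g\in\partial\ell(w;Z)$ with $\mathbb E[\hat g\mid\text{past}]\in\partial R(w)$.

We speak of a *value call* or a *gradient call* according to which part of the answer is used. The choice of $\hat g$ may depend on the past. Ji and Yuan assume the special case of a *fixed selection* $\hat g=\ell'(w;Z)$.

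Throughout, $S\ge2$ and $\Gamma\ge\delta\epsilon$. If $\Gamma<\delta\epsilon$, then $w_0$ is already $(\delta,\epsilon)$-stationary by the descent lemma of Goldstein (1977).

### 2.2 Deterministic algorithms

An algorithm is *deterministic* if each query is a fixed function of the previous answers. After $N$ calls it lists at most $N$ *candidates*, which are also functions of the answers. It may output any candidate, even a random one as D-O2NC does. Our lower bounds apply to all candidates simultaneously.

An algorithm is *linear-span* if, for every sequence of answers, its queries and candidates lie in $w_0$ plus the span of the subgradients returned so far. SGD, momentum SGD, D-O2NC and our method are all linear-span.

## 3 Derandomized O2NC for large weak convexity parameters

### 3.1 Algorithm

O2NC needs a point $v$ on the segment $[w,w+\Delta]$ at which the slope of $R$ is, in expectation, almost as large as the average slope. We find one by repeatedly cutting the segment into $q$ pieces and keeping one of them.

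If repeated loss values agree, the observed slopes are reliable and we keep the steepest piece. If they disagree, their order determines an exactly uniform piece. The second case uses Dijkstra's (1990) extension of von Neumann's (1951) method for unbiasing a coin.

---

**Algorithm 1:** $\mathrm{Search}(w,\Delta)$, with a prime $q$ and an integer $L\ge0$

Start with the segment $[p,p']=[w,w+\Delta]$. Repeat $L$ times:

1. For $j=0,\dots,q$, put $p_j=p+\frac jq(p'-p)$. Let $y_j$ be the median of three loss values at $p_j$.
2. Let $j^*$ be the first maximizer of $y_j-y_{j-1}$ over $j\in[q]$.
3. Draw a batch of $q$ loss values at each of $p_0,p_q,p_{j^*-1},p_{j^*}$.
4. If each batch is constant, set $J=j^*$. Otherwise take the first non-constant batch, and let $J\in[q]$ be the starting position of its lexicographically smallest cyclic rotation.
5. Replace $[p,p']$ by $[p_{J-1},p_J]$.

**Output:** $p'$.

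---

**Algorithm 2:** O2NC with deterministic search

**Input:** $w^{(1)}=w_0$, a radius $D>0$, and $K,T\in\mathbb N$. Put $\eta=D/(G\sqrt T)$.

For $k=1,\dots,K$:

1. Set $w=w^{(k)}$ and $\Delta_1=0$.
2. For $t=1,\dots,T$:
   - compute $v_t=\mathrm{Search}(w,\Delta_t)$, and obtain a stochastic subgradient $\hat g_t$ at $v_t$;
   - update $w\leftarrow w+\Delta_t$ and $\Delta_{t+1}=\mathrm{clip}_D(\Delta_t-\eta\hat g_t)$.
3. Set $w^{(k+1)}=w$.

**Candidates:** $w^{(1)},\dots,w^{(K)}$.

---

### 3.2 Complexity guarantees

Our main guarantee is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $TD\le\delta$. Algorithm 2 makes $KT$ gradient calls and $KTL(7q+3)$ value calls, and*

$$\mathbb E\Big[\frac1K\sum_{k=1}^K\mathrm{dist}\big(0,\partial_\delta R(w^{(k)})\big)\Big]\le\frac{\Gamma}{DKT}+\frac{2G}{\sqrt T}+\frac{20GL}q+\frac{\rho D}{2q^L}.$$

*The term $20GL/q$ can be omitted if the loss values are exact.*

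**Corollary 1.** *Under Assumptions 1 and 2, the parameters can be chosen so that a uniformly chosen candidate $\hat w$ satisfies $\mathbb E[\mathrm{dist}(0,\partial_\delta R(\hat w))]\le\epsilon$ at any of the following costs:*

*(a) $\mathcal O(N_\star)$ gradient calls and $\mathcal O(N_\star S\lceil\log_S(2+\kappa)\rceil^2)$ value calls;*

*(b) $\mathcal O(N_\star)$ gradient calls and $\mathcal O(N_\star\log(2+\kappa))$ value calls, if the values are exact;*

*(c) $\mathcal O(N_\star(1+\kappa))$ gradient calls and no value calls.*

*Under a fixed selection, $\hat w$ can be chosen deterministically within the same bounds.*

**Remark 1.** Part (a) is the main improvement. Part (b) combines O2NC with the known bisection argument, and part (c) is the argument of Ji and Yuan with a shorter step. We record them because they match our lower bounds.

**Remark 2.** Estimating a slope to accuracy $\epsilon$ by averaging takes order $S^2$ samples, even if each sample can be evaluated at two points. Algorithm 1 avoids this estimation. One round costs $\mathcal O(q)$ calls, shrinks the segment by a factor $q$, and loses only $\mathcal O(G/q)$ in expected slope.

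### 3.3 Lower bounds

Call a point $w$ *bad* if $\mathrm{dist}(0,\partial_\delta R(w))>2\epsilon$. The following theorem is proved in Appendix B.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that $S\ge C$ and $C\le\Gamma/(\delta\epsilon)\le S^2$. Consider a deterministic algorithm that makes at most $N$ calls in every dimension. In each case below, there is an instance satisfying Assumptions 1 and 2 with the stated behavior.*

*(a) If the algorithm is linear-span, $\kappa\ge S^{50}$ and $N\le cN_\star S$, then all candidates are bad with probability at least $1/2$.*

*(b) If $\kappa\ge S^{50}$ and $N\le cN_\star\log\kappa$, then all candidates are bad. The oracle is exact, and $\nabla R$ is $\rho$-Lipschitz.*

*(c) If the algorithm uses no loss values and $N\le cN_\star\kappa$, then all candidates are bad. The oracle is exact.*

In each case, the expected stationarity error exceeds $\epsilon$. Combining Theorem 2 with Corollary 1 gives tight rates.

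**Corollary 2.** *In the parameter range of Theorem 2, the dimension-free deterministic complexity is:*

- *$\Theta_A\big(\Gamma G^3\delta^{-1}\epsilon^{-4}\big)$ for linear-span algorithms under Assumption 2, when $S^{50}\le\kappa\le S^A$ for a fixed $A$;*
- *$\Theta(N_\star\log\kappa)$ with exact values, when $\kappa\ge S^{50}$;*
- *$\Theta(N_\star\kappa)$ without values, when $\kappa\ge1$.*

**Remark 3.** Up to constants, the conditions on $S$ and $\Gamma/(\delta\epsilon)$ are those of Kornowski (2026a). We have not optimized the exponent 50.

**Remark 4.** The instance in Theorem 2(a) has a fixed loss and i.i.d. samples, but its oracle uses past samples to break ties between subgradients. Its dimension is exponentially large. We do not prove this bound for fixed selections or for algorithms outside the linear-span class. Parts (b) and (c) have neither restriction.

### 3.4 Comparison with prior results

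Table 1 compares deterministic methods for constant $G$ and $\Gamma$ and for $\kappa\ge2$. The SGD entry follows by converting its Moreau envelope guarantee to Goldstein stationarity.

| Method | Noise allowed | Uses values | Total calls divided by $N_\star$ | Lower bound from Theorem 2 |
|---|:-:|:-:|:-:|:-:|
| SGD (Davis and Drusvyatskiy, 2019) | yes | no | $\kappa S^2$ | $\kappa$ |
| D-O2NC (Ji and Yuan, 2026, Corollary 1) | yes | no | $\kappa^3$ | $\kappa$ |
| Jordan et al. (2023), smooth $R$ | no | yes | $\log(\kappa S)$ | $\log\kappa$ |
| Corollary 1(c) | yes | no | $\kappa$ | $\kappa$ |
| **Corollary 1(a)** | yes | yes | $S\lceil\log_S\kappa\rceil^2$ | $S+\log\kappa$ |

Table 1: Complexities up to constants. The lower bounds hold under the conditions of Theorem 2.

## 4 Conclusion

Sampled loss values reduce the dependence of derandomized O2NC on $\rho$ from polynomial to polylogarithmic, and they keep the number of gradient calls optimal for every $\rho$. For large polynomial $\kappa$, the total cost $\delta^{-1}\epsilon^{-4}$ is optimal among deterministic linear-span methods under Assumption 2. These are oracle complexity results: the search tests real numbers for equality, and we make no claim about its practical performance.

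Three questions remain open: the complexity with loss values for $1<\kappa<S^{50}$, the exact logarithmic factor under noise for superpolynomial $\kappa$, and whether the restrictions in Remark 4 can be removed.

## A Proofs of the upper bounds

### A.1 A key lemma

The *slope* of a non-degenerate segment $[p,p']$ is $(R(p')-R(p))/\|p'-p\|$. It lies in $[-G,G]$.

**Lemma 1.** *Condition on the past at the start of a round of Algorithm 1. Let $\sigma$ be the slope of $[p,p']$, and let $\sigma_j$ be the slope of $[p_{j-1},p_j]$. Then $\mathbb E[\sigma_J]\ge\sigma-20G/q$. With exact values, $\sigma_J\ge\sigma$.*

*Proof.* The average of $\sigma_1,\dots,\sigma_q$ is $\sigma$. This proves the claim for exact values. In general, let $\mathcal C$ be the event that all four batches are constant.

*Outside $\mathcal C$.* Cyclically rotating the first non-constant batch preserves the joint law of the samples. Since $q$ is prime, the $q$ rotations of this batch are distinct. Hence $J$ is uniform on $[q]$ given $\mathcal C^c$, and

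$$\mathbb E[(\sigma-\sigma_J)\mathbf 1_{\mathcal C^c}]=0.$$

*On $\mathcal C$.* Let $\mu_j$ maximize $\mathbb P(\ell(p_j;Z)=\mu)$ over $\mu\in\mathbb R$, and put $\pi_j=\mathbb P(\ell(p_j;Z)\ne\mu_j)$. If the law has no atoms, then $\pi_j=1$.

Suppose that $\pi_i+\pi_j<1$. The variable $\ell(p_j;Z)-\ell(p_i;Z)$ has absolute value at most $G\|p_j-p_i\|$. It equals $\mu_j-\mu_i$ with probability at least $1-\pi_i-\pi_j>0$. Therefore

$$|R(p_j)-R(p_i)-(\mu_j-\mu_i)|\le2G\|p_j-p_i\|(\pi_i+\pi_j).\tag{3}$$

Put $\Pi=\pi_0+\pi_q+\pi_{j^*-1}+\pi_{j^*}$. Let $\mathcal W$ be the event that $y_j\ne\mu_j$ for one of these four indices. We claim that

$$\sigma-\sigma_{j^*}\le2G(\Pi+\mathbf 1_{\mathcal W}).\tag{4}$$

This is trivial if $\Pi\ge1$ or $\mathcal W$ holds. Otherwise it follows from (3) and the inequality $q(y_{j^*}-y_{j^*-1})\ge y_q-y_0$.

A batch at $p_j$ is constant with probability at most $(1-\pi_j)^{q-1}$. The median $y_j$ differs from $\mu_j$ only if at least two of its three samples do, which has probability at most $3\pi_j^2$. Since binomial probabilities are at most one,

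$$\pi(1-\pi)^{q-1}\le\frac1q,\qquad\pi^2(1-\pi)^{q-1}\le\frac2{q(q+1)}\qquad(0\le\pi\le1).$$

The batches are fresh given $y_0,\dots,y_q$. It follows that

$$\mathbb E[\Pi\mathbf 1_{\mathcal C}]\le\frac4q,\qquad\mathbb P(\mathcal W\cap\mathcal C)\le\sum_{j=0}^q3\pi_j^2(1-\pi_j)^{q-1}\le\frac6q.$$

By (4), $\mathbb E[(\sigma-\sigma_J)\mathbf 1_{\mathcal C}]\le20G/q$. $\square$

### A.2 Proof of Theorem 1

Each search round makes $3(q+1)+4q$ value calls, which gives the stated counts. Put $\theta=20GL/q+\rho D/(2q^L)$, omitting the first term for exact values.

Consider a step $\Delta_t\ne0$ from $w$, and let $g_t\in\partial R(v_t)$ be the conditional mean of $\hat g_t$. The final search segment ends at $v_t$ and has length $q^{-L}\|\Delta_t\|$. By (2), its slope is at most

$$\frac{\langle g_t,\Delta_t\rangle}{\|\Delta_t\|}+\frac{\rho D}{2q^L}.$$

Applying Lemma 1 to all $L$ rounds gives

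$$\mathbb E[R(w+\Delta_t)-R(w)]\le\mathbb E\langle\hat g_t,\Delta_t\rangle+D\theta.\tag{5}$$

Zero steps satisfy this inequality trivially.

The rest is the O2NC argument of Cutkosky et al. (2023). For $\|u\|\le D$, non-expansiveness of the projection gives

$$2\eta\langle\hat g_t,\Delta_t-u\rangle\le\|\Delta_t-u\|^2-\|\Delta_{t+1}-u\|^2+\eta^2G^2.$$

Summing over epoch $k$ and optimizing over $u$ yields

$$\sum_t\langle\hat g_t,\Delta_t\rangle\le-D\Big\|\sum_t\hat g_t\Big\|+DG\sqrt T.$$

The vectors $\hat g_t-g_t$ are martingale differences with second moments at most $G^2$, so $\mathbb E\|\sum_t(\hat g_t-g_t)\|\le G\sqrt T$. Write $\bar g^{(k)}=\frac1T\sum_tg_t$. Then (5) gives

$$\mathbb E[R(w^{(k+1)})-R(w^{(k)})]\le-DT\,\mathbb E\|\bar g^{(k)}\|+2DG\sqrt T+DT\theta.$$

Summing over $k$, we obtain

$$\mathbb E\Big[\frac1K\sum_k\|\bar g^{(k)}\|\Big]\le\frac\Gamma{DKT}+\frac{2G}{\sqrt T}+\theta.\tag{6}$$

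Every $v_t$ in epoch $k$ is within $TD\le\delta$ of $w^{(k)}$. Hence $\bar g^{(k)}\in\partial_\delta R(w^{(k)})$, and the theorem follows. $\square$

### A.3 Proof of Corollary 1

Take $T=\lceil144S^2\rceil$ and $K=\lceil6\Gamma/(DT\epsilon)\rceil$. Choose the remaining parameters as follows.

- For (a), take $D=\delta/T$, $L=\lceil\log_S(2+\kappa)\rceil$ and a prime $q\in[120LS,240LS]$. Such a prime exists by Bertrand's postulate.
- For (b), take $D=\delta/T$, $q=2$ and $L=\lceil\log_2(2+\kappa)\rceil$.
- For (c), take $D=\min\{\delta/T,\epsilon/(3\rho)\}$ and $L=0$.

In (a) and (b), we have $\rho D\le\kappa\epsilon/144$ and $q^L\ge\kappa$. In all three cases, each term in Theorem 1 is at most $\epsilon/6$. The right side of (6) is therefore at most $2\epsilon/3$. The call counts follow from $KT\le T+6\Gamma/(D\epsilon)$ and $N_\star\kappa=\rho\Gamma/\epsilon^2$.

Under a fixed selection, we choose the output by a knockout tournament, in the spirit of Even-Dar et al. (2006). In round $r$, pair the surviving epochs, allowing one bye. Estimate $\bar g^{(k)}$ for each survivor with $r^4$ fresh gradient calls at each of its $T$ points. The expected norm of the error is at most $G/(r^2\sqrt T)$. In each pair, keep the epoch with the smaller estimated norm, breaking ties by index.

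Consider the match involving the best survivor. It shows that round $r$ increases the minimum of $\|\bar g^{(k)}\|$ over the survivors by at most $2G/(r^2\sqrt T)$ in expectation. The total expected increase is at most $4G/\sqrt T\le\epsilon/3$. The tournament costs $\mathcal O(\sum_rK2^{-r}r^4T)=\mathcal O(KT)$ calls. $\square$

## B Proofs of the lower bounds

Take $w_0=0$. Let $n$ be an integer larger than a suitable universal constant, and let $1\le B\le n^2$. Put

$$M=Bn^2,\qquad\tau=n^{-5},\qquad\nu=n^{-7},\qquad\beta=n^{-20}.$$

We call the indices $i\in[M]$ *links*. Link $i$ belongs to *block* $b(i)=\lceil i/n^2\rceil$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Fix also a smooth function $\psi$ with $\psi(t)=t$ on $[-\tau,\tau]$, $0\le\psi'\le1$, $|\psi|\le2\tau$ and $|\psi''|=\mathcal O(1/\tau)$.

### B.1 Some key lemmas

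We use the chain function of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). It is the smooth function on $\mathbb R^B$ given by

$$F(u)=-\Psi(1)\Phi(u_1)+\sum_{b=2}^B\big[\Psi(-u_{b-1})\Phi(-u_b)-\Psi(u_{b-1})\Phi(u_b)\big].$$

Here $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, $\Psi(t)=0$ otherwise, and $\Phi(t)=\sqrt e\int_{-\infty}^te^{-a^2/2}\,da$. The cited lemma gives the following properties.

- **(F1)** $F(0)-\inf F\le12B$, $\|\nabla F\|_\infty\le23$, and $\nabla F$ is $152$-Lipschitz.
- **(F2)** If $|u_a|\le1/2$ for all $a\ge b$, then $\partial_aF(u)=0$ for all $a>b$.
- **(F3)** If $u_B=0$, then $|\partial_bF(u)|>1$ for some $b$.

Since $\Psi$ and $\Phi$ are nonnegative and nondecreasing, every partial derivative of $F$ is nonpositive.

Our first lemma hides each coordinate of $F$ behind $n^2$ links.

**Lemma 2.** *There is a smooth function $H(u,s)$ on $\mathbb R^B\times\mathbb R^M$ with the following properties.*

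1. *$H\ge\inf F$ and $|H(u,s)-F(u)|\le1$.*
2. *$\nabla_sH\le0$ coordinatewise, $\|\nabla_sH\|_1\le23$, $\|\nabla_uH\|\le24n$ and $\|\nabla^2H\|\le n^{10}$.*
3. *If $u^0_B=0$, there is a block $b$ such that, for all $s$ and all $\|u-u^0\|\le10^{-3}$,*
$$\partial_{u_b}H+\sum_{i:\,b(i)=b}\partial_{s_i}H\le-\tfrac12.$$
4. *Define*
$$\mathcal Z_i=\{(u,s):u_b=0\text{ for }b\ge b(i),\ |s_l|\le\tau/4\text{ for }l\ge i\}.$$
*On this set, $\partial_{u_b}H=0$ for $b\ge b(i)$ and $\partial_{s_l}H=0$ for $l>i$. Moreover, the restrictions of $H$ and $\nabla H$ to this set do not depend on $(s_l)_{l>i}$.*

*Proof.* Define recursively

$$m_i=m_i^++\psi(s_i-m_i^+),$$

where $m_i^+=u_{b(i)}$ if $i$ is last in its block, and $m_i^+=m_{i+1}$ otherwise. If $i$ is first in block $b$, put $r_b=m_i-u_b$. Then $|r_b|\le2n^{-3}$ and $\sum_b|r_b|\le2/n$. Set

$$\omega_b=1-\chi\Big(16\sum_{a\ge b}u_a^2\Big),\qquad\tilde u_b=u_b+\omega_br_b,\qquad H=F(\tilde u).$$

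The gradient and Hessian of each $\omega_b$ have norm $\mathcal O(1)$. Property 1 follows from (F1).

*Property 2.* By induction, each $\nabla m_i$ is a probability vector. Hence $\nabla_sH\le0$ and

$$\|\nabla_sH\|_1\le\sum_b\omega_b|\partial_bF(\tilde u)|.$$

If $\omega_b\ne0$, then $|\tilde u_a|\le1/2$ for all $a\ge b$. By (F2), only the smallest such $b$ can contribute to the sum, so the sum is at most $23$. Since $\partial_{u_b}r_b\in[-1,0]$, we also have $\|\nabla_uH\|\le23\sqrt B+\mathcal O(1/n)\le24n$.

The recursion gives $\|\nabla^2m_i\|\le\|\nabla^2m_i^+\|+\mathcal O(1/\tau)$. Thus $\|\nabla\tilde u_b\|=\mathcal O(1)$ and $\|\nabla^2\tilde u_b\|=\mathcal O(n^7)$. By the chain rule, $\|\nabla^2H\|=\mathcal O(Bn^7)\le n^{10}$.

*Property 3.* Choose $b$ with $\partial_bF(u^0)<-1$. Increase $u_b$ and all $s_i$ in block $b$ at unit speed. This leaves every $r_a$ unchanged, so the derivative of $H$ is

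$$\partial_bF(\tilde u)+\sum_a\partial_aF(\tilde u)\,r_a\,\partial_b\omega_a\le-1+152\cdot10^{-3}+\mathcal O(1/n)\le-\tfrac12.$$

*Property 4.* Fix a point of $\mathcal Z_i$. Backward induction shows that $m_l=s_l$ near this point for all $l\ge i$. We check that no $\tilde u_a$ contributes to the listed derivatives.

- For $a>b(i)$, (F2) gives $\partial_aF(\tilde u)=0$.
- For $a=b(i)$, we have $\omega_a=1$ nearby. Thus $\tilde u_a$ locally depends only on coordinates $s_l$ with $l\le i$.
- For $a<b(i)$, the listed coordinates enter $\tilde u_a$ only through the squares $u_b^2$, whose derivatives vanish at $u_b=0$.

The listed derivatives therefore vanish, and $H$ is constant in $(s_l)_{l>i}$ on $\mathcal Z_i$. The remaining partial derivatives can be computed within $\mathcal Z_i$, so they are also constant in these coordinates. $\square$

The next lemma builds a *gate*: a function of tiny amplitude that has slope $1$ at every queried point.

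**Lemma 3.** *Suppose that in each of $r$ rounds an opponent names at most $Q$ real numbers, after which we must announce a value for each. We can answer so that some $C^1$ function $\phi$ takes all announced values and satisfies:*

- *$|\phi|\le\beta$ and $|\phi'|\le1$ everywhere;*
- *$\phi'=1$ at every named point;*
- *$\phi'$ is $8(Q+1)^r/\beta$-Lipschitz.*

*Proof.* We construct $\zeta(t)=t-\phi(t)$. Start with the knots $\beta\mathbb Z$, where we set $\zeta(t)=t$. Every named point becomes a knot. Put $\lambda_j=\beta/(2(Q+1)^j)$.

We maintain the following invariant after round $j$: across a gap of length $\lambda$ between consecutive knots, the rise of $\zeta$ lies in $[0,2(\lambda-\lambda_j)_+]$. It holds for $j=0$. The next round splits a gap into at most $Q+1$ pieces of lengths $\lambda^{(l)}$, and

$$\sum_l(\lambda^{(l)}-\lambda_{j+1})_+\ge(\lambda-\lambda_j)_+.$$

We can therefore distribute the old rise among the pieces so that the invariant persists. This determines our answers.

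After round $r$, set $\zeta'=0$ on each gap with zero rise. Every other gap has length $\lambda>\lambda_r$. On it, let $\zeta'$ be the trapezoid that vanishes at both ends, has ramps of width $\lambda_r/2$, and has area equal to the rise. Its height is at most $2$, so it is $4/\lambda_r$-Lipschitz. Finally, $\zeta$ is nondecreasing and fixes $\beta\mathbb Z$, which gives $|\phi|\le\beta$. $\square$

**Scaling.** For parts (a) and (b), we construct a risk $f$ with the following properties, where $C_0$ is universal:

- the losses are $C_0n$-Lipschitz;
- $f(0)-\inf f\le13B$;
- $f$ is $\kappa$-weakly convex;
- $\mathrm{dist}(0,\partial_{1/1000}f(w))>1/4$ whenever $u_B=0$.

We then take $R(w)=8000\,\epsilon\delta\,f(w/(1000\delta))$ and scale the losses in the same way. Choose

$$n=\Big\lfloor\frac S{8C_0}\Big\rfloor,\qquad B=\Big\lfloor\frac{c_0\Gamma}{\delta\epsilon}\Big\rfloor,$$

with a small universal $c_0>0$. If $C$ is large enough, then $n$ is large and $1\le B\le n^2$. The scaled instance satisfies Assumption 1, every point with $u_B=0$ is bad, and $M=\Theta(N_\star)$.

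We prove part (b) first, because part (a) extends its construction.

### B.2 Proof of Theorem 2(b)

**The instance.** Let $r=\lfloor\frac12\log_2\kappa\rfloor$. Use orthonormal coordinates $x,u\in\mathbb R^B$ and $y\in\mathbb R^M$ inside $\mathbb R^d$, where $d=2B+M+2rM$. Their directions will be chosen below. For gates $\phi_i$ from Lemma 3 with $Q=1$ and $r$ rounds, put

$$s_i=ny_i+\phi_i(x_{b(i)}-ny_i),\qquad f=H(u,s).$$

Then

$$\nabla s_i=\phi_i'\,e_{x_{b(i)}}+n(1-\phi_i')\,e_{y_i}.\tag{7}$$

This vector has norm at most $3n$ and is $\mathcal O(n^{22}2^r)$-Lipschitz. The Jacobian of $(u,s)$ has norm $\mathcal O(n\sqrt M)=\mathcal O(n^3)$. By Lemma 2, $f$ is $\mathcal O(n)$-Lipschitz and has gap at most $13B$. Its gradient is Lipschitz with constant $\mathcal O(n^{16}+n^{22}2^r)\le\kappa$.

Consider the direction

$$d_b=e_{u_b}+e_{x_b}+\frac1n\sum_{i:\,b(i)=b}e_{y_i},\qquad\|d_b\|=\sqrt3.\tag{8}$$

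Moving along $d_b$ increases $u_b$ and all $s_i$ in block $b$ at unit speed, and it fixes the other arguments of $H$. Suppose that $u_B=0$ at $w$. By Lemma 2(3), there is a block $b$ such that every $g\in\partial_{1/1000}f(w)$ satisfies $\langle g,d_b\rangle\le-1/2$. Hence $\|g\|\ge1/(2\sqrt3)>1/4$.

**The adversary.** Suppose that $N\le rM$, and pad the run to exactly $rM$ calls. Divide these calls into $M$ stages of length $r$. Fix the $x$-directions at the outset.

At the start of stage $i$, we will have fixed $\phi_l$ and the direction of $y_l$ for all $l<i$, as well as the direction of $u_b$ for all $b<b(i)$. All remaining directions will be orthogonal to the queries of this stage. At each such query we therefore have $(u,s)\in\mathcal Z_i$, whatever the later gates are.

To answer a query, name its coordinate $x_{b(i)}$ in the game for $\phi_i$. This determines $s_i$, and (7) gives $\nabla s_i=e_{x_{b(i)}}$. By Lemma 2(4), the value and gradient of $f$ are now determined by objects that are already fixed. We return them.

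At the end of stage $i$, fix $\phi_i$ by Lemma 3. Choose the direction of $y_i$ orthogonal to all earlier directions and queries. If $i$ ends a block, choose the direction of $u_{b(i)}$ in the same way. Choose the final direction, that of $u_B$, orthogonal to the candidates as well. The dimension is large enough for all these choices.

All answers agree with the final function, and every candidate has $u_B=0$. Since $rM=\Theta(N_\star\log\kappa)$, the claim follows. $\square$

### B.3 Proof of Theorem 2(a)

We modify the construction in two ways. First, the value of the current gate will be visible only in rare samples. Second, each newly revealed direction will carry a *tag* that records all earlier samples. The next gate reads this tag, so the algorithm gains nothing by reusing old noise as a random seed.

**Stages.** Let $Z\sim\mathrm{Bernoulli}(1/n)$. Divide the sample sequence into stages $1,\dots,M$. Stage $i$ is empty if $i$ is first in its block. Otherwise it ends at its first sample equal to $1$ or at its $n$-th sample, whichever comes first.

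Let $h_i$ be the string of all samples drawn through the end of stage $i$. Let $\mathcal H_i$ be the finite set of its possible values. These sets do not depend on the algorithm.

**The instance.** In addition to $x,u,y$, introduce a tag coordinate $\xi_{i,h,j}$ for each $i\in[M]$, $h\in\mathcal H_i$ and $j\in[n]$. We say that $h$ *owns* this tag. Write $\xi_{i,h}$ and $\xi_i$ for the corresponding groups of coordinates, and define

$$Y_i=y_i+\min_{h,j}\xi_{i,h,j},\qquad\chi_{i,h}=\chi\Big(\frac{\|\xi_{i,h}\|^2}{\|\xi_i\|^2+\nu^2}\Big).$$

For fixed $i$, the functions $\chi_{i,h}$ have disjoint supports, because their arguments sum to less than one. Their gradients have norm $\mathcal O(1/\nu)$, and their Hessians have norm $\mathcal O(1/\nu^2)$.

Put $E_i=0$ if $i$ is first in its block. Otherwise put

$$E_i(t)=\sum_{h\in\mathcal H_{i-1}}\chi_{i-1,h}\,\phi_{i,h}(t).$$

The gates $\phi_{i,h}$ will come from Lemma 3 with $r=1$ and $Q=n$. Define

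$$s_i=nY_i+E_i(x_{b(i)}-nY_i),\qquad s_i^0=s_i-E_i(x_{b(i)}),$$

$$f=H(u,s),\qquad f^0=H(u,s^0),$$

$$\ell(\cdot;0)=f^0,\qquad\ell(\cdot;1)=f^0+n(f-f^0).$$

Then $\mathbb E[\ell(\cdot;Z)]=f$. Both $s_i$ and $s_i^0$ are within $2\beta\le\tau/8$ of $nY_i$.

**Regularity.** A *branch* $\alpha$ selects one tag for each link. Replacing each minimum by the selected tag gives $C^1$ functions $f_\alpha$, $f^0_\alpha$ and $\ell_\alpha(\cdot;z)$. A branch is *active* at a point if its tags attain all the minima there.

On any branch, $\nabla s_i$ and $\nabla s_i^0$ have norm $\mathcal O(n)$ and are $\mathcal O(n^{23})$-Lipschitz. As in B.2, the functions $f_\alpha$ and $f_\alpha^0$ are $\mathcal O(n)$-Lipschitz, and $\nabla f_\alpha$ is $n^{24}$-Lipschitz.

Let $\mathsf J$ be the Jacobian of $(u,s)$ on the branch. We have

$$\nabla f_\alpha-\nabla f^0_\alpha=\mathsf J^\top\big(\nabla H(u,s)-\nabla H(u,s^0)\big)+\sum_i\partial_{s_i}H(u,s^0)\,\nabla\big[E_i(x_{b(i)})\big].$$

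The first term has norm $\mathcal O(n^3\cdot n^{10}\cdot\sqrt M\beta)=\mathcal O(1)$. By Lemma 2(2), the second has norm $\mathcal O(1+\beta/\nu)=\mathcal O(1)$. Thus every $\ell_\alpha(\cdot;z)$ is $\mathcal O(n)$-Lipschitz. Each loss is a continuous selection of finitely many of these functions, so it is also $\mathcal O(n)$-Lipschitz.

The function $s_i$ is nondecreasing in $Y_i$, and $H$ is nonincreasing in $s$. Hence $f=\max_\alpha f_\alpha$. It follows that $f$ is $n^{24}$-weakly convex, where $n^{24}\le\kappa$, and that $\partial f\subseteq\mathrm{conv}\{\nabla f_\alpha\}$. The argument following (8) applies to all branches with the same $d_b$. The gap bound follows from Lemma 2(1). All properties needed for scaling therefore hold.

**The oracle.** Before drawing $Z$, the oracle chooses an active branch $\alpha$. During stage $i$, it breaks ties at link $i-1$ in favor of tags owned by $h_{i-1}$. It breaks all remaining ties in a fixed order. It then returns $\ell(w;Z)$ and $\nabla\ell_\alpha(w;Z)$.

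Lowering the selected tags slightly makes $\alpha$ the unique active branch. Hence $\nabla\ell_\alpha(w;Z)$ is a limit of gradients of $\ell(\cdot;Z)$ and belongs to $\partial\ell(w;Z)$. Its conditional mean is $\nabla f_\alpha(w)$, which belongs to $\partial f(w)$ for the same reason. Thus Assumption 2 holds.

**One query.** Fix a nonempty stage $i$, and write $h=h_{i-1}$. Let $W_i$ be the coordinate subspace formed by $x$, the $u_b$ with $b<b(i)$, and the $(y_l,\xi_l)$ with $l\le i-2$. Put

$$a_j=e_{y_{i-1}}+e_{\xi_{i-1,h,j}},\qquad j\in[n].$$

*Claim.* Suppose that a query lies in $W_i$ plus the span of at most $n-1$ of the vectors $a_j$, and that $\phi'_{i,h}(x_{b(i)})=1$ at this query. Then the returned vector lies in $W_i+\mathbb Ra_j$ for some $j$. If $Z=0$, the answer equals the *nominal answer*

$$\Big(H(u,s^0),\ \ \nabla_uH(u,s^0)+\sum_{l<i}\partial_{s_l}H(u,s^0)\nabla s^0_l\Big).\tag{9}$$

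*Proof of the claim.* At the query, $Y_l=0$ for all $l\ge i$. Hence both $(u,s)$ and $(u,s^0)$ lie in $\mathcal Z_i$. By Lemma 2(4), links after $i$ and coordinates $u_b$ with $b\ge b(i)$ contribute nothing to either gradient. Links $l\le i-2$ contribute vectors in $W_i$.

At link $i-1$, all tags not owned by $h$ are zero, and at least one tag owned by $h$ is zero. The minimum is therefore attained at a tag owned by $h$, and the oracle selects such a tag. So link $i-1$ contributes a vector in $W_i+\mathbb Ra_j$ for some $j$.

For link $i$, there are two cases.

- *Suppose that $|nY_{i-1}|\le\tau/8$.* Since $b(i-1)=b(i)$, both $(u,s)$ and $(u,s^0)$ lie in $\mathcal Z_{i-1}$. Link $i$ then contributes nothing.
- *Suppose that $|nY_{i-1}|>\tau/8$.* The query satisfies $y_{i-1}=\sum_j\xi_{i-1,h,j}$, so $|Y_{i-1}|\le2\sqrt n\,\|\xi_{i-1,h}\|$. Therefore
$$\|\xi_{i-1}\|=\|\xi_{i-1,h}\|\ge\frac\tau{16n^{3/2}}\ge2\nu.$$
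The argument of $\chi_{i-1,h}$ is at least $4/5$, so $E_i=\phi_{i,h}$ near the query. Since the gate has slope $1$ there, $\nabla s_i=e_{x_{b(i)}}$ and $\nabla s_i^0=0$.

In both cases, link $i$ contributes a vector in $W_i$ to $\nabla f_\alpha$ and contributes nothing to $\nabla f_\alpha^0$. This proves the claim.

For a query in the stated subspace, $s_l^0=0$ for all $l\ge i$. Hence the nominal answer (9) depends only on gates at links before $i$. Its vector lies in some $W_i+\mathbb Ra_j$ whether or not the slope condition holds.

**Choosing the gates.** Pad the algorithm with queries at $0$ after it stops. We choose the gates by induction over the nonempty stages. The invariant is that, for every sample sequence, all vectors returned before stage $i$ lie in $W_i$. It holds vacuously for the first nonempty stage.

For each $h\in\mathcal H_{i-1}$, replay the algorithm on the sample string $h$. By Lemma 2(4), answers in an earlier stage $l$ involve only gates at links up to $l$, and those are already fixed. Continue the replay for $n$ more calls, giving the nominal answers (9). By the linear-span property, the $t$-th of these queries lies in $W_i$ plus the span of at most $t-1$ vectors $a_j$. Use Lemma 3 to choose $\phi_{i,h}$ with slope $1$ at the $x_{b(i)}$-coordinates of all $n$ queries.

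Now consider an actual run with $h_{i-1}=h$. Every sample of stage $i$, except possibly the last, equals $0$. By the claim and determinism, the queries of this stage form a prefix of the $n$ replayed queries. The claim applies to all of them, including the last.

All returned vectors thus lie in $W_i+\mathrm{span}\{a_1,\dots,a_n\}$. This space is contained in $W_{i'}$ for every later nonempty stage $i'$, which completes the induction. In particular, no vector returned during stages $1,\dots,M$ has a nonzero $u_B$-coordinate.

**Counting calls.** There are $M'=B(n^2-1)$ nonempty stages, and their lengths are independent. Each has length $n$ with probability $(1-1/n)^{n-1}\ge1/e$. By Chebyshev's inequality, with probability at least $1/2$, at least $M'/4$ of them have length $n$.

Suppose that $N\le nM'/4$. On this event, all calls fall within the $M$ stages. Every candidate then has $u_B=0$ and is bad. Since $nM'=\Theta(N_\star S)$, the proof is complete. $\square$

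### B.4 Proof of Theorem 2(c)

This is a quantitative version of the gradient-only argument of Jordan et al. (2023). Work in dimension $2N+2$, and answer every query with $4\epsilon e_1$. This fixes the queries and candidates. Choose a unit vector $v$ orthogonal to all of them and to $e_1$.

Let $P$ be the set of first coordinates of the queries, and put $\lambda=8\epsilon/\rho$. Define

$$\phi(t)=\int_0^t\big(1-\mathrm{dist}(a,P)/\lambda\big)_+\,da,\qquad s(w)=\langle v,w\rangle+\phi(\langle e_1-v,w\rangle),$$

$$R(w)=4\epsilon\max\{s(w),\,-N\lambda-2\delta\}.$$

We have $|\phi|\le N\lambda$. The gradient $\nabla s$ lies on the segment $[e_1,v]$ and is $2/\lambda$-Lipschitz. Thus $R$ is $4\epsilon$-Lipschitz and $\rho$-weakly convex. At each query, $s\ge-N\lambda$ and $\phi'=1$, so $\nabla R=4\epsilon e_1$, as answered.

Within distance $\delta$ of a candidate, $s\ge-N\lambda-\delta$. All subgradients there lie in $4\epsilon[e_1,v]$, so their convex combinations have norm at least $2\sqrt2\,\epsilon$. Every candidate is therefore bad.

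Finally,

$$R(0)-\inf R\le\frac{32N\epsilon^2}\rho+8\epsilon\delta.$$

This is at most $\Gamma$ if $\Gamma\ge16\delta\epsilon$ and $N\le\rho\Gamma/(64\epsilon^2)=N_\star\kappa/64$. $\square$
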